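# Generic strong regularity of well-conditioned potential variational inequalities of Gårding type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a continuous potential operator on an arbitrary closed convex subset of a Banach space. For hypomonotone operators we prove a gap theorem: at a point with the Aubin property, either strong regularity holds or distinct solutions separate at a linear rate on every small scale. If the operator satisfies a Gårding inequality of finite rank, as every Lipschitz operator in $\mathbb R^n$ does, it follows that the Aubin property implies strong regularity outside a closed nowhere dense set. In $\mathbb R^n$ this set has, locally, Hausdorff dimension less than $n$. For a well-conditioned inequality of this class with a bounded solution set, the solution mapping splits into finitely many Lipschitz branches over a dense open set of small right-hand sides. These branches determine the condition number exactly. No reducibility, definability or directional differentiability is assumed.

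*Key words:* variational inequalities, condition numbers, Aubin property, strong regularity, Sard theorems.

## 1. Introduction

A bounded self-adjoint operator on a Hilbert space is injective as soon as it is surjective. For symmetric linear problems, therefore, solvability under all small perturbations entails uniqueness. We ask how much of this principle survives for variational inequalities.

Zolezzi [10, 11] calls a variational inequality well-conditioned if its solution set is a Lipschitz function of the right-hand side near $0$, in the Pompeiu–Hausdorff distance. The local form of this requirement is the Aubin property. Neither notion requires solutions to be locally unique, or to lie on Lipschitz branches. Those conclusions belong to Robinson's strong regularity [9], which is the usual hypothesis in sensitivity analysis and for Newton's method.

In finite dimensions and for $C^1$ operators, the Aubin property is equivalent to strong regularity on polyhedra (Dontchev and Rockafellar [2]) and on $C^2$-cone reducible sets (Ma and Sun [7]). On general convex sets the equivalence fails: [7] contains a three-dimensional counterexample with a gradient operator.

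Other positive results also use second-order or algebraic structure. Hang and Sarabi [5] obtain the equivalence under strict proto-differentiability. Ouyang and Milzarek [8] give a criterion for subdifferentials of definable prox-regular functions. Fusek [4] shows that metrically regular, directionally differentiable Lipschitz maps of $\mathbb R^n$ have isolated zeros. Drusvyatskiy, Ioffe and Lewis [3] prove generic strong regularity for semialgebraic problems. For an arbitrary convex set, Rademacher's theorem gives only plain differentiability of the projection almost everywhere, which is not enough for these results.

Our aim is to show that, for potential operators, the equivalence holds generically with no structure on the convex set. The main results are Theorems 7 and 10. They hold in every Banach space under a Gårding inequality, and an example shows that this inequality cannot be omitted. We make no claim for non-potential operators.

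The proof compares the values of the objective at two solutions of the same inequality. Under the Aubin property, the right-hand side can be steered so that the difference of these values grows quadratically. Hence two solutions, however close, force a nonuniqueness that is visible to first order, and plain differentiability becomes sufficient to exclude it.

Section 2 contains the definitions and assumptions. Section 3 states the gap theorem and the resulting criteria for strong regularity. Section 4 gives the generic equivalence. Section 5 describes the solutions and the condition number of a well-conditioned inequality. The proofs are in Section 6.

## 2. Notations, basic definitions and assumptions

Let $X$ be a real Banach space with dual $X^*$. We write $B(x,r)$ for closed balls and $|\cdot|$ for the Euclidean norm. Let $K\subset X$ be closed and convex, and let $A:K\to X^*$. Let $\varphi:X\to(-\infty,+\infty]$ be convex and lower semicontinuous, with $\emptyset\ne\operatorname{dom}\varphi\subset K$.

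Given $p\in X^*$, we look for $x\in\operatorname{dom}\varphi$ such that

$$\langle A(x)-p,\,y-x\rangle+\varphi(y)-\varphi(x)\ge0\quad\text{for every }y\in K.\tag{1}$$

The inequalities of [11] with convex $K$ correspond to $\varphi=0$ on $K$. We denote the family (1) by $Q$, its solution set by $S(p)$, and put $\Gamma=\{(p,x):x\in S(p)\}$.

Throughout the paper, $A$ is continuous and *potential*: for some $f:K\to\mathbb R$,

$$f(y)-f(x)=\int_0^1\langle A(x+s(y-x)),\,y-x\rangle\,ds,\qquad x,y\in K.\tag{2}$$

We use one of two further assumptions. The first is *hypomonotonicity*: for some $L>0$,

$$\langle A(x)-A(y),x-y\rangle\ge-L\|x-y\|^2,\qquad x,y\in K.\tag{3}$$

The second is a *Gårding inequality*: for some $\alpha>0$, some $m\ge1$ and some bounded linear surjection $\Pi:X\to\mathbb R^m$,

$$\langle A(x)-A(y),x-y\rangle\ge\alpha\|x-y\|^2-|\Pi(x-y)|^2,\qquad x,y\in K.\tag{4}$$

Every Lipschitz operator satisfies (3), and (4) implies (3). In $\mathbb R^n$, (3) implies (4) with $m=n$, $\Pi=\sqrt{2L}\,I$ and $\alpha=L$.

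Following [11], $Q$ is *well-conditioned* if $S(p)\ne\emptyset$ for small $p$ and

$$\operatorname{cond}Q=\limsup_{p,q\to0,\ p\ne q}\frac{\operatorname{hausd}[S(p),S(q)]}{\|p-q\|}<+\infty .$$

The mapping $S$ has the *Aubin property* at $(\bar p,\bar x)\in\Gamma$, with constant $\kappa>0$, if for some $r>0$ the following holds. Whenever $p,q\in B(\bar p,r)$ and $x\in S(p)\cap B(\bar x,r)$, there is $y\in S(q)$ with $\|y-x\|\le\kappa\|q-p\|$.

The mapping $S$ is *strongly regular* at $(\bar p,\bar x)$ if, for some neighborhood $V$ of $\bar x$, the mapping $p\mapsto S(p)\cap V$ is single-valued and Lipschitz near $\bar p$. Such points form an open subset of $\Gamma$. Under the Aubin property, strong regularity fails exactly when there are sequences

$$p_j\to\bar p,\qquad x_j,x_j'\to\bar x,\qquad x_j,x_j'\in S(p_j),\qquad x_j\ne x_j'.\tag{5}$$

**Example 1.** Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $X=H^1_0(\Omega)$ with norm $\|\nabla u\|_{L^2}$. Let $A(u)=-\Delta u+b(u)$, where $b:\mathbb R\to\mathbb R$ is Lipschitz with constant $\ell>0$. Choose $m$ so that the $(m+1)$-th Dirichlet eigenvalue is at least $2\ell$. Let $\Pi u$ be $\sqrt\ell$ times the vector of the first $m$ Fourier coefficients of $u$. Then (2) and (4) hold with $\alpha=1/2$, on every closed convex set $K$.

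**Example 2.** In finite dimensions, consider minimizing $f_0(u)-\langle a,u\rangle$ subject to $h(u)+b\in C$. Here $C$ is any nonempty closed convex set, and $f_0,h$ have locally Lipschitz derivatives. Near a given solution, the Karush–Kuhn–Tucker system has the form (1) with

$$x=(u,y),\qquad p=(-a,b),\qquad f(u,y)=-f_0(u)-\langle y,h(u)\rangle .$$

We take for $K$ a ball around that solution, and for $\varphi$ on $K$ the support function of $C$ at $y$. Assumptions (2), (3) and (4) hold.

**Example 3.** Let $X=K=\mathbb R^2$, $\varphi=0$, and $f=r^2\cos3\theta$ in polar coordinates. In complex notation,

$$A=\nabla f=\tfrac r2\,(5e^{-2i\theta}-e^{4i\theta}).$$

Off the origin, the Hessian has eigenvalues $\frac12\big(-5c\pm\sqrt{36+45c^2}\big)$, where $c=\cos3\theta$. Their moduli lie in $[2,7]$. Thus $A$ is Lipschitz, and it is a twofold covering of the punctured plane. Lifting segments shows that $S$ is $\frac12$-Lipschitz for the Pompeiu–Hausdorff distance. So $Q$ is well-conditioned, but $S$ is not strongly regular at $(0,0)$. Examples of this kind are known; see [6, Example BE.4] and [7].

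## 3. A gap theorem

Suppose that $S$ has the Aubin property at $(\bar p,\bar x)$ with constant $\kappa$. We measure nonuniqueness at scale $t>0$ by

$$\omega(t)=\sup\big\{\|y-y'\|:\ q\in B(\bar p,t),\ \ y,y'\in S(q)\cap B(\bar x,\kappa t)\big\}.$$

**Theorem 4.** *Assume (2), (3) and the Aubin property at $(\bar p,\bar x)$. Then exactly one of the following holds.*

(i) *$S$ is strongly regular at $(\bar p,\bar x)$, and $\omega(t)=0$ for all small $t>0$.*

(ii) *$\omega(t)\ge t/L$ for all small $t>0$.*

Consequently, uniqueness to first order, at the reference point alone, implies uniqueness in a neighborhood.

**Corollary 5.** *Under the assumptions of Theorem 4, $S$ is strongly regular at $(\bar p,\bar x)$ if and only if there is a map $s:X^*\to X$ such that*

$$x-\bar x=s(p-\bar p)+o(\|x-\bar x\|+\|p-\bar p\|)\quad\text{as }(p,x)\to(\bar p,\bar x)\text{ in }\Gamma .$$

When $X=\mathbb R^n$, a *tangent set* at $(\bar p,\bar x)$ is a Painlevé–Kuratowski limit of $(\Gamma-(\bar p,\bar x))/t_k$ along some sequence $t_k\downarrow0$. Tangent sets always exist, by compactness.

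**Corollary 6.** *Let $X=\mathbb R^n$, let the assumptions of Theorem 4 hold, and let $T$ be any one tangent set at $(\bar p,\bar x)$. Then $S$ is strongly regular at $(\bar p,\bar x)$ if and only if $T$ is the graph of a single-valued map.*

*In particular, strong regularity holds if $\varphi=0$ on $K$, $A$ is differentiable at $\bar x$, and the projection onto $K$ is differentiable at the single point $\bar x+\bar p-A(\bar x)$.*

## 4. Generic strong regularity

Assume (4). By Lemma 13 below, the map

$$Z(p,x)=p+2\Pi^*\Pi x$$

is a bi-Lipschitz homeomorphism of $\Gamma$ onto $X^*$. Let $D\subset X^*$ be the image under $Z$ of the set of points at which $S$ is not strongly regular. It is closed.

Given $\delta>0$, we call $E\subset X^*$ *$\delta$-thin* if it has the following property. For every $z\in X^*$ and every compact subset $C$ of the trace

$$E_z=\{\xi\in\mathbb R^m:z+\Pi^*\xi\in E\},$$

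the set $C$ can be covered by $O(t^{\delta-m})$ balls of radius $t$, as $t\to0$.

Suppose that $E$ is $\delta$-thin and relatively closed in an open set. Then its traces are $\sigma$-compact, so they have Hausdorff dimension at most $m-\delta$. It follows that $E$ is nowhere dense. If $X=\mathbb R^n$, then $E$ is Lebesgue null by Fubini's theorem. If also $m=n$, its Hausdorff dimension is at most $n-\delta$.

**Theorem 7.** *Assume (2) and (4), and let $S$ have the Aubin property at $(\bar p,\bar x)$ with constant $\kappa$. Then $Z(\bar p,\bar x)$ has an open neighborhood $W$ such that $D\cap W$ is $\delta$-thin, where $\delta>0$ depends only on $m$ and $\kappa\|\Pi\|^2$.*

*In particular, the points of strong regularity form an open dense subset of the set of points of $\Gamma$ with the Aubin property.*

By Example 3, the exceptional set can be nonempty. The next two examples concern the hypotheses.

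**Example 8.** The Aubin property cannot be dropped. Let $X=K=\mathbb R$ and $\varphi=0$. Take a measurable set $E$ such that $E$ and its complement both meet every interval in positive measure. Let $A$ be Lipschitz, with $A'=1$ almost everywhere on $E$ and $A'=-1$ almost everywhere off $E$. Then $A$ is injective on no interval, so $S$ is nowhere strongly regular.

**Example 9.** Assumption (4) cannot be replaced by Lipschitz continuity. Let $X=K=\ell_2(\mathbb R^2)$, let $\varphi=0$, and let $A$ act on each coordinate as in Example 3. Then $A$ is potential and Lipschitz. The set $S(p)$ is the product of the planar solution sets, so $S$ is $\frac12$-Lipschitz on the whole space.

Fix $(p,x)\in\Gamma$, and replace the $j$-th coordinate of $p$ by a vector of norm $1/j$. The new inequality has two solutions that agree with $x$ outside the $j$-th coordinate. Both tend to $x$ as $j\to\infty$. Hence $S$ is nowhere strongly regular.

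## 5. A structure theorem for well-conditioned variational inequalities

Let $Q$ be well-conditioned and let $\kappa>\operatorname{cond}Q$. Choose an open ball $U$ centered at $0$ on which $S$ has nonempty values and is Lipschitz with some constant smaller than $\kappa$. Put

$$\Sigma=\{p\in U:\ S\text{ is not strongly regular at }(p,x)\text{ for some }x\in S(p)\}.$$

We write $\operatorname{lip}s(p)$ for the local Lipschitz modulus of a map $s$ at $p$.

**Theorem 10.** *Assume (2) and (4). Let $Q$ be well-conditioned and let $S(0)$ be bounded. Then the following hold.*

(i) *$\Sigma$ is closed in $U$ and $\delta$-thin, with $\delta$ as in Theorem 7. In particular, $U\setminus\Sigma$ is open and dense in $U$.*

(ii) *On every open ball $V\subset U\setminus\Sigma$ there are finitely many $\kappa$-Lipschitz maps $s_1,\dots,s_N:V\to X$, with disjoint graphs, such that*

$$S(p)=\{s_1(p),\dots,s_N(p)\},\qquad p\in V .$$

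(iii) *Calling these maps the branches of $S$, we have*

$$\operatorname{cond}Q=\lim_{r\downarrow0}\ \sup\{\operatorname{lip}s(p):\ \|p\|<r,\ p\notin\Sigma,\ s\text{ a branch at }p\}.$$

The theorem applies, for instance, to every well-conditioned inequality with a Lipschitz gradient operator on a compact convex subset of $\mathbb R^n$.

**Remark 11.** In [11, Theorem 8], the condition number is bounded from above by assuming that suitable selections of $S$ exist along rays, in a smooth reflexive space. For the present class, Theorem 10 proves that branches exist and gives an equality, with no separate assumption on the norm.

We do not decide whether $S(p)$ is finite for $p\in\Sigma$. In $\mathbb R^n$, this question contains the gradient case of the discreteness problem for Lipschitz quotient mappings with bounded fibers; see [1].

## 6. Proofs and auxiliary results

Assume (2) and (3), and put $g=f+\varphi$. Integrating (3) along a segment and using (1), we get, for $x\in S(p)$ and $y\in K$,

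$$g(y)\ge g(x)+\langle p,y-x\rangle-\tfrac L2\|y-x\|^2 .$$

Define $v(p,x)=\langle p,x\rangle-g(x)$ on $\Gamma$. Applying the last inequality at each of two points $(p,x),(q,y)\in\Gamma$ gives

$$\langle q-p,x\rangle-\tfrac L2\|x-y\|^2\ \le\ v(q,y)-v(p,x)\ \le\ \langle q-p,y\rangle+\tfrac L2\|x-y\|^2.\tag{6}$$

For $q\ne p$ this is a form of the envelope theorem. For $q=p$ it bounds the difference of two critical values. The following lemma, on which everything else rests, combines the two cases.

**Lemma 12.** *Assume (2) and (3). Let $x,x'\in S(p)$ be distinct, and let $t,\kappa>0$. Suppose that, whenever $q,\tilde q\in B(p,t)$ and $y\in S(q)$ lies in $B(x,\kappa t)\cup B(x',\kappa t)$, there is $\tilde y\in S(\tilde q)$ with $\|\tilde y-y\|\le\kappa\|\tilde q-q\|$.*

*Then for every $\theta\in(0,1)$ there are $q\in B(p,t)$ and $y,y'\in S(q)$ such that*

$$\|y-x\|\le\kappa t,\qquad\|y'-x'\|\le\kappa t,\qquad\|y-y'\|\ge\theta t/L .$$

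*Proof.* Label the points so that $v(p,x)\ge v(p,x')$. Let $N$ be a large integer and $\tau=t/N$. Start from $p_0=p$, $x_0=x$, $x_0'=x'$.

Given $x_k,x_k'\in S(p_k)$, put $d_k=\|x_k-x_k'\|$. If $k<N$, choose $e_k\in X^*$ with $\|e_k\|=1$ and $\langle e_k,x_k-x_k'\rangle=d_k$, and put $p_{k+1}=p_k+\tau e_k$. Then choose $x_{k+1},x_{k+1}'\in S(p_{k+1})$ within distance $\kappa\tau$ of $x_k$ and $x_k'$, respectively. The hypothesis applies at every step, because

$$\|p_k-p\|\le k\tau,\qquad\|x_k-x\|\le\kappa k\tau,\qquad\|x'_k-x'\|\le\kappa k\tau .$$

Let $a_k=v(p_k,x_k)-v(p_k,x_k')$. By (6) with equal right-hand sides,

$$a_k\le\tfrac L2\,d_k^2.\tag{7}$$

Now use the lower bound in (6) for the unprimed points and the upper bound for the primed ones. With $C=\kappa+L\kappa^2$, we obtain

$$a_{k+1}-a_k\ \ge\ \tau\langle e_k,x_k-x_{k+1}'\rangle-L\kappa^2\tau^2\ \ge\ \tau d_k-C\tau^2.\tag{8}$$

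Fix $M\ge1$, independent of $N$, with $2(1-\theta)M\ge2LC+1$. When $a_k\ge0$, write $b_k=\sqrt{2La_k}$, so that $b_k\le Ld_k$ by (7). Since $a_0\ge0$ and $d_0>0$, inequality (8) shows that $a_1>0$ and $b_1\ge M\tau$ once $N$ is large.

Suppose that $k<N$, $a_k\ge0$ and $b_k\ge M\tau$. By (8),

$$2La_{k+1}\ \ge\ b_k^2+2\tau b_k-2LC\tau^2\ \ge\ b_k^2+2\theta\tau b_k+\tau^2\ \ge\ (b_k+\theta\tau)^2 .$$

Hence $b_{k+1}\ge b_k+\theta\tau$. By induction, $Ld_N\ge b_N\ge\theta t$. We take $q=p_N$, $y=x_N$ and $y'=x_N'$. ∎

*Proof of Theorem 4.* If $S$ is strongly regular, (i) holds and (ii) fails. Otherwise there are sequences as in (5). Let $r$ be as in the definition of the Aubin property, and let $\max\{t,\kappa t\}\le r$. Fix $\theta\in(0,1)$.

For large $j$ we have $B(p_j,\theta t)\subset B(\bar p,t)$, and the balls of radius $\kappa\theta t$ about $x_j$ and $x_j'$ lie in $B(\bar x,\kappa t)$. Lemma 12, applied to $p_j,x_j,x_j'$ with $\theta t$ in place of $t$, gives $\omega(t)\ge\theta^2t/L$. Letting $\theta\to1$ proves (ii). ∎

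*Proof of Corollary 5.* The expansion implies $\omega(t)=o(t)$, which excludes (ii) of Theorem 4. Conversely, a single-valued localization of $S$ provides $s$, with zero remainder. ∎

*Proof of Corollary 6.* Let $T$ be obtained along $t_k$. By the Aubin property and compactness, $T$ has at least one point over each $p\in\mathbb R^n$. If $S$ is strongly regular, the Lipschitz inequality for its localization passes to the limit, so $T$ is a graph.

If $S$ is not strongly regular, Theorem 4 gives, for large $k$, points $q_k\in B(\bar p,t_k)$ and $y_k,y_k'\in S(q_k)\cap B(\bar x,\kappa t_k)$ with $|y_k-y_k'|\ge t_k/(2L)$. After rescaling and passing to a subsequence, we get two distinct points of $T$ with the same first component.

For the last assertion, let $P_K$ be the projection onto $K$. The map

$$\Psi(z)=\big(A(P_Kz)+z-P_Kz,\ P_Kz\big)$$

parametrizes $\Gamma$, and its inverse is $(p,x)\mapsto x+p-A(x)$. Both maps are differentiable at the reference points. Therefore $T$ is the range of the derivative of $\Psi$, a subspace of dimension at most $n$. Since it projects onto $\mathbb R^n$, it is a graph. ∎

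Next we pass to finite dimensions. The device is standard: it combines Minty's parametrization with a Lyapunov–Schmidt reduction.

**Lemma 13.** *Assume (2) and (4). Then $Z:\Gamma\to X^*$ is bijective. Its inverse is $z\mapsto(F(z),R(z))$, where $R$ is $1/\alpha$-Lipschitz and $F(z)=z-2\Pi^*\Pi R(z)$. For each $z\in X^*$, the map*

$$G_z(\xi)=\xi-2\Pi R(z+\Pi^*\xi)$$

*is a $1$-Lipschitz gradient on $\mathbb R^m$, and*

$$F(z+\Pi^*\xi)=z+\Pi^*G_z(\xi),\qquad \sup_\xi|G_z(\xi)-G_{z'}(\xi)|\le\frac{2\|\Pi\|}{\alpha}\|z-z'\|.\tag{9}$$

*Proof.* Put $\gamma=f+\varphi+|\Pi\cdot|^2$ on $K$, and $\gamma=+\infty$ elsewhere. By (4), $\gamma$ is strongly convex. It is also proper and lower semicontinuous. Hence $\gamma-\langle z,\cdot\rangle$ is bounded below and its minimizing sequences are Cauchy, so it has a unique minimizer $R(z)$.

The optimality condition says that $x=R(z)$ if and only if $x\in S(z-2\Pi^*\Pi x)$. This proves bijectivity and the formula for the inverse. Adding the optimality conditions for $z$ and $z'$, and using (4), we get

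$$\langle z-z',R(z)-R(z')\rangle\ge\alpha\|R(z)-R(z')\|^2+|\Pi(R(z)-R(z'))|^2 .$$

Thus $R$ is $1/\alpha$-Lipschitz. Moreover, $P(\xi)=\Pi R(z+\Pi^*\xi)$ satisfies

$$\langle\xi-\xi',P(\xi)-P(\xi')\rangle\ge|P(\xi)-P(\xi')|^2 ,$$

so $G_z=I-2P$ is $1$-Lipschitz. The map $P$ is a continuous selection of the subdifferential of the finite convex function $\xi\mapsto\gamma^*(z+\Pi^*\xi)$, and is therefore its gradient. Both parts of (9) follow from the definitions and the Lipschitz bound for $R$. ∎

**Lemma 14.** *Let $\lambda\ge1$, $r>0$ and $\varepsilon=1/(20\lambda^2)$. Let $G:\mathbb R^m\to\mathbb R^m$ be a $1$-Lipschitz gradient with the following two properties.*

(a) *If $|\xi|\le r$ and $|\eta|\le r$, there is $\xi'$ with $G(\xi')=G(\xi)+\eta$ and $|\xi'-\xi|\le\lambda|\eta|$.*

(b) *On $B(0,r)$, $G$ differs from an affine map by at most $\varepsilon r$.*

*Then $G$ is injective on $B(0,r/2)$.*

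*Proof.* Let $H$ be the linear part of the affine map. Given a unit vector $e$, apply (a) with $\xi=0$ and $\eta=re/\lambda$. We obtain $\xi'$ with $|\xi'|\le r$ and

$$\langle e,H\xi'\rangle\ge r/\lambda-2\varepsilon r\ge r/(2\lambda).$$

Hence $|H^{\mathsf T}e|\ge1/(2\lambda)$. Since $H$ is square, all its singular values are at least $1/(2\lambda)$. By (b), two points of $B(0,r)$ with the same image under $G$ are then at distance at most $4\lambda\varepsilon r=r/(5\lambda)$.

Suppose that two distinct points of $B(0,r/2)$ have the same image. Apply Lemma 12 to $S=G^{-1}$, with $L=1$, $\kappa=\lambda$, $t=r/(2\lambda)$ and $\theta=1/2$. Its hypothesis follows from (a). We get two points of $B(0,r)$ with the same image, at distance at least $r/(4\lambda)$. This is a contradiction. ∎

The next lemma is the finite-dimensional case of uniform affine approximation [1]. We include its short proof.

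**Lemma 15.** *For all $m$ and $\varepsilon>0$ there is $c\in(0,1)$ with the following property. If $G:\mathbb R^m\to\mathbb R^m$ is $1$-Lipschitz, then every closed ball of radius $\rho$ contains a closed ball of some radius $r\ge c\rho$ on which $G$ differs from an affine map by at most $\varepsilon r$.*

*Proof.* Otherwise, after rescaling, there are $1$-Lipschitz maps $G_j$ with $G_j(0)=0$ for which the conclusion fails in the unit ball with $c=1/j$. A subsequence converges uniformly on that ball. By Rademacher's theorem, the limit is differentiable at an interior point. So it differs from an affine map by at most $\varepsilon r/2$ on a ball of some radius $r>0$. The same ball serves for the late terms of the subsequence, a contradiction. ∎

**Proposition 16.** *Assume (2) and (4). Let $W\subset X^*$ be open, and let $\kappa,r_0>0$. Suppose that for all $z\in W$ and $q\in B(F(z),r_0)$ there is $y\in S(q)$ with*

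$$\|y-R(z)\|\le\kappa\|q-F(z)\| .$$

*Then $D\cap W$ is $\delta$-thin, for some $\delta>0$ depending only on $m$ and $\kappa\|\Pi\|^2$.*

*Proof.* Put $\lambda=1+2\kappa\|\Pi\|^2$, $\varepsilon=1/(20\lambda^2)$ and $r_1=r_0/\|\Pi\|$. The Aubin property holds at every point of $Z^{-1}(W)$. By (5), a point of $W$ lies outside $D$ if and only if $F$ is injective near it. Note also that $\Pi^*$ is injective.

*Step 1: lifting within a slice.* Let $w=z+\Pi^*\xi\in W$ and $|\eta|\le r_1$. Choose $y\in S(F(w)+\Pi^*\eta)$ with $\|y-R(w)\|\le\kappa\|\Pi\|\,|\eta|$. Then

$$Z(F(w)+\Pi^*\eta,\ y)=z+\Pi^*\xi',\qquad\text{where }\xi'=\xi+\eta+2\Pi(y-R(w)).$$

By (9), $G_z(\xi')=G_z(\xi)+\eta$. Moreover $|\xi'-\xi|\le\lambda|\eta|$.

*Step 2: nearly affine balls avoid $D$.* Suppose that $r\le r_1$, that $z+\Pi^*B(0,r)\subset W$, and that $G_z$ differs from an affine map by at most $\varepsilon r/2$ on $B(0,r)$. We claim that $w=z+\Pi^*\xi\notin D$ whenever $|\xi|<r/2$.

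For all $z'$ near $z$, compactness gives $z'+\Pi^*B(0,r)\subset W$. By Step 1 and (9), Lemma 14 then applies to $G_{z'}$. Hence $G_{z'}$ is injective on $B(0,r/2)$.

Let $w_1,w_2$ be close to $w$, with $F(w_1)=F(w_2)$. Then $w_2=w_1+\Pi^*\zeta$, where $\zeta=2\Pi(R(w_2)-R(w_1))$ is small. The point $z'=w_1-\Pi^*\xi$ is near $z$, and (9) gives $G_{z'}(\xi)=G_{z'}(\xi+\zeta)$. Therefore $\zeta=0$. So $F$ is injective near $w$, which proves the claim.

*Step 3: counting cubes.* Take $c$ from Lemma 15 for the tolerance $\varepsilon/2$, and fix an integer $N>4\sqrt m/c$. Let $z\in X^*$, and let $J\subset W_z$ be a closed cube of side $h\le r_1$.

Apply Lemma 15 to $G_z$ on the ball inscribed in $J$. We get a ball $B(\xi_1,r)\subset J$ with $r\ge ch/2$. Since $G_{z+\Pi^*\xi_1}(\xi)=G_z(\xi_1+\xi)-\xi_1$, Step 2 applies at $z+\Pi^*\xi_1$. Thus the open ball with center $\xi_1$ and radius $ch/4$ misses $D_z$.

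Divide $J$ into $N^m$ equal closed cubes. Any of them that contains $\xi_1$ misses $D_z$. Repeating the argument in the remaining cubes, we cover $D_z\cap J$ by at most $(N^m-1)^k$ cubes of side $hN^{-k}$, for every $k$.

Every compact subset of $W_z$ is covered by finitely many cubes such as $J$. The conclusion follows with

$$\delta=m-\frac{\log(N^m-1)}{\log N}>0 .\qquad ∎$$

*Proof of Theorem 7.* The maps $F$ and $R$ are continuous. Hence the Aubin property gives the hypothesis of Proposition 16 on a neighborhood of $Z(\bar p,\bar x)$. The density statement follows because $D$ is closed and $Z$ is a homeomorphism. ∎

*Proof of Theorem 10.* Since $S(0)$ is bounded, so is $S(U)$. We have $z=F(z)+2\Pi^*\Pi R(z)$, and $\Pi$ has finite rank. Therefore

$$F^{-1}(C)\text{ is compact for every compact }C\subset U.\tag{10}$$

(i) We have $\Sigma=F(D)\cap U$, which is closed in $U$ by (10). Let $z\in X^*$, and let $C\subset\Sigma_z$ be compact. Choose an open ball $U'$, concentric with $U$ and strictly smaller, that contains $z+\Pi^*C$. Proposition 16 applies to $W=F^{-1}(U')$.

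By (9) and (10), the set $C'=D_z\cap G_z^{-1}(C)$ is a compact subset of $(D\cap W)_z$. So it can be covered by $O(t^{\delta-m})$ balls of radius $t$. Since $F(w)-w$ always belongs to the range of $\Pi^*$, all preimages under $F$ of points of $z+\Pi^*\mathbb R^m$ lie in that same slice. Hence $C=G_z(C')$. As $G_z$ is $1$-Lipschitz, $C$ satisfies the same covering bound.

(ii) Let $p\in U\setminus\Sigma$. The set $F^{-1}(p)$ is compact by (10), and discrete by strong regularity. So $S(p)=\{x_1,\dots,x_N\}$ is finite. Choose disjoint open neighborhoods $V_i$ of the $x_i$ such that $S(q)\cap V_i=\{s_i(q)\}$ for $q$ near $p$.

By Lipschitz continuity of $S$, we have $S(q)\subset\bigcup_iV_i$ for $q$ near $p$. For $q,q'$ near $p$, some point of $S(q')$ is within $\kappa\|q-q'\|$ of $s_i(q)$. That point lies in $V_i$, so it equals $s_i(q')$. Thus each $s_i$ is $\kappa$-Lipschitz near $p$.

We have shown that $\Gamma$ is a finite covering space over $U\setminus\Sigma$. Over a ball, this covering is trivial. Its sections are locally $\kappa$-Lipschitz on a convex set, hence $\kappa$-Lipschitz.

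(iii) Let $c_0$ be the limit in the statement. Part (ii) holds for every $\kappa>\operatorname{cond}Q$ after shrinking $U$, so $c_0\le\operatorname{cond}Q$.

For the reverse inequality we use distance functions, as in the proof of [11, Theorem 8]. Let $c_1>c_0$. Choose an open ball $U'\subset U$ centered at $0$ such that all branches have modulus at most $c_1$ on $U'\setminus\Sigma$. Fix $p,q\in U'$ and $x\in S(p)$, and put $\rho(u)=\operatorname{dist}(x,S(u))$. The function $\rho$ is Lipschitz on $U'$. By (ii), its local Lipschitz modulus is at most $c_1$ off $\Sigma$.

For $s\in[0,1]$ and small $\eta\in\mathbb R^m$, put

$$u(s,\eta)=p+s(q-p)+\Pi^*\eta\in U'.$$

The set of pairs $(s,\eta)$ with $u(s,\eta)\in\Sigma$ is relatively closed. By (i), it is null in $\eta$ for each $s$. By Fubini's theorem, it is null in $s$ for almost every small $\eta$. For such $\eta$, the Lipschitz function $s\mapsto\rho(u(s,\eta))$ has derivative at most $c_1\|q-p\|$ in absolute value, almost everywhere.

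Integrating in $s$ and letting $\eta\to0$, we obtain

$$\operatorname{dist}(x,S(q))=\rho(q)-\rho(p)\le c_1\|q-p\| .$$

Since $p,q\in U'$ and $x\in S(p)$ were arbitrary, $\operatorname{cond}Q\le c_1$. Letting $c_1\downarrow c_0$ completes the proof. ∎

## References

[1] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman. Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* **9** (1999), 1092–1127.

[2] A. L. Dontchev, R. T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6** (1996), 1087–1105.

[3] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** (2016), 513–534.

[4] P. Fusek. Isolated zeros of Lipschitzian metrically regular $\mathbb R^n$-functions. *Optimization* **49** (2001), 425–446.

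[5] N. T. V. Hang, M. E. Sarabi. Smoothness of subgradient mappings and its applications in parametric optimization. arXiv preprint, 2023.

[6] D. Klatte, B. Kummer. *Nonsmooth Equations in Optimization.* Kluwer, Dordrecht, 2002.

[7] J. Ma, D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194, version of August 2026.

[8] W. Ouyang, A. Milzarek. From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164.

[9] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.* **5** (1980), 43–62.

[10] T. Zolezzi. A lower bound for a condition number theorem of variational inequalities. *J. Convex Anal.* **30** (2023), 1379–1390.

[11] T. Zolezzi. An upper bound for a condition number theorem of variational inequalities. Companion paper to [10].
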